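# A short proof of sharp uniform convergence rates for sample averages smoothed by the gamma kernel

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short, self-contained proof of the uniform convergence rate stated by Funke and Hirukawa (2025) for sample averages smoothed by the product gamma kernel. Their statement needs a correction: under its assumptions, which give the response only $2+\delta$ moments, the uniform error can diverge. Under the same assumptions, we prove their weak rate with one additional term. We also prove that their rate holds unchanged, in probability or almost surely, under explicit conditions on $\delta$ and the tuning parameters. Each condition is necessary if the rate is to hold for every admissible distribution. For bounded responses, and hence for density estimation, no additional condition is needed. The proof writes the kernel as a mixture of indicators of boxes and then uses Markov's inequality and Stirling's formula.

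**Keywords** Density estimation · Gamma kernel · Heavy tails · Nonparametric regression · Unimodality · Uniform convergence

## 1 Introduction

Incomes, insurance losses and similar variables are nonnegative, and their distributions tend to be concentrated near zero with a long right tail. The gamma kernel of Chen (2000) suits such data, because it puts no mass on the negative axis and widens as the design point moves to the right. For a design point $x\ge0$ and a smoothing parameter $b>0$, it is the probability density

$$K_{x,b}(u)=\frac{u^{x/b}e^{-u/b}}{b^{x/b+1}\Gamma(x/b+1)},\qquad u\ge 0,$$

which has mean $x+b$ and variance $b(x+b)$. In $d$ dimensions one uses the product $\mathbb K_{\mathbf x}(\mathbf u)=\prod_{j=1}^dK_{x_j,b_j}(u_j)$.

Let $(Y,\mathbf X)$ take values in $\mathbb R\times\mathbb R_+^d$. Write $f$ for the density of $\mathbf X$, and put $m(\mathbf x)=E(Y\mid\mathbf X=\mathbf x)$ and $g=mf$. Density and regression estimators are built from the sample average

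$$\hat g(\mathbf x)=\frac1n\sum_{i=1}^nY_i\,\mathbb K_{\mathbf x}(\mathbf X_i).$$

We study its uniform error

$$D_n=\sup_{\mathbf x\in\mathbb S_n}|\hat g(\mathbf x)-g(\mathbf x)|,\qquad \mathbb S_n=\prod_{j=1}^d[\eta_j,\eta_j^{-1}],$$

where $b_j=b_j(n)$ and $\eta_j=\eta_j(n)$. Define

$$v_n=\prod_{j=1}^d(b_j\eta_j)^{1/2},\qquad a_n=\sqrt{\frac{\ln n}{nv_n}},\qquad r_n=\sum_{j=1}^db_j+a_n .$$

The main theorem of Funke and Hirukawa (2025), henceforth FH, is their Theorem 1, which asserts that $D_n=O_p(r_n)$. Their Theorem 2 asserts the same rate almost surely. We make three contributions.

First, we simplify the argument. The proof in FH, which is the only one we know of for this statement, follows the scheme of Hansen (2008) and Hirukawa et al. (2022). It truncates the response, covers $\mathbb S_n$ by a grid and applies Bernstein's inequality. This requires the derivative of the kernel in the design point, an approximation to the digamma function, a bound on the squared kernel, and kernel moments up to order six. Our proof needs none of these. Unimodality reduces the stochastic error to sums over boxes, after which only the height of the kernel matters. The bias is controlled by the mean and variance alone. One inequality then gives both weak and strong convergence.

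Second, we correct the statement. **As printed, Theorems 1 and 2 of FH are false**, so they cannot be proved in their printed generality; see Example 1. A single large response can dominate $\hat g$ near its own design point. Under the assumptions of FH, we prove $D_n=O_p(r_n+J_n)$, where the explicit term $J_n$ in (1) measures this effect.

Third, we show that the correction gives up nothing that could have been kept. For every moment order and every choice of tuning sequences allowed in FH, we either prove the rate $r_n$ for all admissible distributions or construct an admissible distribution for which it fails. We do this for both modes of convergence.

The ingredients have precedents. Deriving kernel rates from local fluctuations of the empirical measure on intervals and boxes goes back to Stute (1982, 1984). The closest recent work is Portier (2026), who combines the level-set representation of a function with symmetrization to obtain relative deviation bounds for bounded Vapnik–Chervonenkis classes, and applies them to kernel density estimation. Our Lemma 3 is an inequality of this kind for a special class. It allows unbounded responses and needs neither symmetrization nor Vapnik–Chervonenkis theory. Its exponential bound uses the splitting of Fuk and Nagaev (1971), in a pointwise form similar to that of Catoni (2012). The weighted Taylor estimate for the bias is standard for positive linear operators (Ditzian and Totik, 1987). Finally, bandwidth restrictions that depend on the moments of the response are familiar for symmetric kernels from the empirical process approach of Einmahl and Mason (2005).

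Section 2 states the results for $\hat g$, Section 3 applies them to density and regression estimation, and Section 4 concludes. The theorems are proved in the Appendix.

Throughout, $n\ge2$, and $C$ denotes a finite constant that may change from line to line. It depends only on $d$, the distribution of $(Y,\mathbf X)$ and the constants in Assumptions 2 and 3. A *box* is a product of $d$ intervals of $\mathbb R_+$. A function $\psi\ge0$ on $\mathbb R_+$ is *unimodal* if every set $\{\psi>y\}$ is an interval, possibly empty. We use Stirling's formula (Abramowitz and Stegun, 1964, 6.1.38) in the form

$$\sqrt{2\pi s}\,(s/e)^s\le\Gamma(s+1)\le3\sqrt s\,(s/e)^s,\qquad s\ge1 .$$

## 2 Main results

### 2.1 Weak uniform convergence

The following conditions are those of FH.

**Assumption 1** The pairs $(Y_i,\mathbf X_i)$ are independent copies of $(Y,\mathbf X)$.

**Assumption 2** Each $h\in\{f,g\}$ has Lipschitz continuous second-order partial derivatives on $\mathbb R_+^d$. For some $L_1,L_2,\gamma>0$ and all $j,k,\mathbf x$, they satisfy

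$$|\partial_j\partial_kh(\mathbf x)|\le L_1\max(L_2,x_k)^{-(2+\gamma)} .$$

**Assumption 3** For some $\delta>0$ and $p=2+\delta$, we have $E|Y|^p<\infty$ and $\sup_{\mathbf x}E(|Y|^p\mid\mathbf X=\mathbf x)f(\mathbf x)\le C_1<\infty$.

**Assumption 4W** The positive sequences $b_j$, $\eta_j$ and $a_n$ tend to zero. The ratios $b_j/\eta_j$ are all of the same order as a sequence $\rho=o(\min_j\eta_j^2)$.

The term missing from the rate in FH is

$$J_n=\frac{(n\bar\eta_n)^{1/p}}{nv_n},\qquad\text{where }\bar\eta_n=\prod_{j=1}^d\eta_j. \tag{1}$$

To interpret it, consider the region where each $x_j$ is of order $\eta_j$. It can contain about $n\bar\eta_n$ observations, the largest response among them can be of order $(n\bar\eta_n)^{1/p}$, and the kernel there has height of order $1/v_n$.

**Theorem 1** *Under Assumptions 1–3 and 4W, $D_n=O_p(r_n+J_n)$. In particular,*

$$D_n=O_p\left(\sum_{j=1}^db_j+\sqrt{\frac{\ln n}{n\sqrt{\prod_{j=1}^db_j\eta_j}}}\right)$$

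*provided that*

$$\sup_n J_n/r_n<\infty. \tag{W}$$

Assumption 4W enters the proof only through the following consequences, valid for all large $n$:

$$b_j\le\eta_j\le1,\qquad\bar\eta_n\ge n^{-1/2},\qquad a_n\to0. \tag{2}$$

For the middle one, note that eventually $b_j\le\eta_j^3$, so $1\le nv_n\le n\bar\eta_n^2$. Theorems 1, 2 and 4 remain true with (2) in place of Assumption 4W, and so they also cover fixed $\eta_j$. Their proofs allow $\mathbb S_n$ to be enlarged to $\prod_j[\eta_j,\infty)$.

### 2.2 Strong uniform convergence

An almost sure bound must control large responses at all the scales through which $\boldsymbol\eta(n)=(\eta_1,\dots,\eta_d)$ passes. For $\mathbf k\in\mathbb Z^d$, let $Q_{\mathbf k}=\prod_j(2^{-k_j-1},2^{-k_j}]$. A supremum over the empty set is taken to be zero.

**Theorem 2** *Let Assumptions 1–3 and 4W hold, and let $t_n\ge r_n$ satisfy*

$$\sum_{\mathbf k}\omega_{\mathbf k}<\infty,\qquad\text{where }\ \omega_{\mathbf k}=\sup_{n:\,\boldsymbol\eta(n)\in Q_{\mathbf k}}(J_n/t_n)^p. \tag{S}$$

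*Then $D_n=O(t_n)$ almost surely. Condition (S) always holds for $t_n=r_n+J_n(\ln n)^{(d+1)/p}$.*

Thus $D_n=O(r_n)$ almost surely if, for instance, $J_n(\ln n)^{(d+1)/p}=O(r_n)$. For their strong result, FH impose Assumption 4S, which adds to 4W the requirement

$$a_n^2\Big(\sum_{j=1}^d\frac1{b_j\eta_j}\Big)^{1-\kappa}=O(1)\quad\text{for some }\kappa\in[0,1). \tag{3}$$

Theorem 2 does not need (3).

### 2.3 Necessity of the conditions

The upper bound in Stirling's formula gives

$$K_{x,b}(x)\ge\frac1{3\sqrt{bx}},\qquad x\ge b. \tag{4}$$

**Example 1** Let $d=1$ and $f(x)=e^{-x}$. Let $Y$ be independent of $X$, with $\Pr(Y>y)=y^{-3}$ for $y\ge1$. Then $g=3f/2$, and Assumptions 1–3 hold with $\delta=1/2$. Take $b=n^{-3/2}$ and $\eta=1/\ln n$. Since $a_n^2=n^{-1/4}(\ln n)^{3/2}$, Assumption 4W holds, and so does (3) with $\kappa=9/10$. Both theorems of FH therefore assert that $D_n\to0$.

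However, the event $\{1\le X\le2,\ Y>n^{3/10}\}$ has probability $(e^{-1}-e^{-2})n^{-9/10}$. With probability tending to one, it occurs for some observation $i\le n$. All summands of $\hat g$ are nonnegative, so (4) gives

$$\hat g(X_i)\ge\frac{n^{3/10}}{3n\sqrt{2b}}=\frac{n^{1/20}}{3\sqrt2}.$$

Since $g$ is bounded and $[1,2]\subset\mathbb S_n$ eventually, $D_n\to\infty$ in probability.

The gap in FH is at their display (14). Markov's inequality is applied there with a bound on the supremum of the expected truncation remainder, whereas the expectation of the supremum is needed. In the proof of their Theorem 2 the truncation level is raised, but their exponential bound (18), which depends on that level, is retained.

The next theorem identifies all the cases in which the printed statements fail.

**Theorem 3** *Fix $\delta>0$ and sequences satisfying Assumption 4W.*

*(i) If (W) fails, then some distribution satisfying Assumptions 1–3 with this $\delta$ has $D_n\ne O_p(r_n)$.*

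*(ii) If (S) fails for $t_n=r_n$, then some such distribution has $\Pr(\limsup_nD_n/r_n=\infty)\ge1/2$.*

## 3 Applications

### 3.1 Density estimation

Setting $Y\equiv1$ gives the density estimator $\hat f(\mathbf x)=n^{-1}\sum_i\mathbb K_{\mathbf x}(\mathbf X_i)$. No correction is needed in this case.

**Theorem 4** *Under Assumptions 1–3 and 4W, $D_n=O(r_n)$ almost surely whenever $Y$ is bounded. In particular, $\sup_{\mathbb S_n}|\hat f-f|=O(r_n)$ almost surely.*

This contains Theorems 3 and 4 of FH and removes (3) from the latter.

### 3.2 Regression estimation

The Nadaraya–Watson estimator $\hat m=\hat g/\hat f$ satisfies

$$\hat m-m=\frac{(\hat g-g)-m(\hat f-f)}{\hat f}.$$

Let Assumptions 1–3 and 4W hold, and suppose that $r_n=o(\inf_{\mathbb S_n}f)$. By Theorem 4, almost surely $\hat f\ge f/2$ on $\mathbb S_n$ for all large $n$. Theorems 1 and 4 then give

$$\sup_{\mathbb S_n}|\hat m-m|=O_p\left(\frac{(1+\sup_{\mathbb S_n}|m|)\,r_n+J_n}{\inf_{\mathbb S_n}f}\right).$$

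Now let the $\eta_j\in(0,1)$ be fixed, let $f$ be positive on the resulting compact set, and take each $b_j$ of order $(\ln n/n)^{2/(4+d)}$. Then (2) holds and $r_n$ has the same order as $b_j$. The series in (S) has a single term, and $J_n/r_n$ is bounded exactly when $\delta\ge d/2$. For such $\delta$, Theorems 2 and 4 show that $\hat g$ and $\hat m$ attain the rate $(\ln n/n)^{2/(4+d)}$ of Stone (1982) almost surely.

## 4 Conclusion

Uniform rates for gamma kernel averages follow from the unimodality, height, mean and variance of the kernel. Under Assumptions 1–3 and 4W, the rate stated by FH holds in probability for all admissible distributions if and only if (W) holds. It holds almost surely for all of them if and only if (S) holds with $t_n=r_n$. For bounded responses neither condition is required.

## Appendix

### A.1 Proof of Theorem 1

We use three lemmas. Lemma 1 bounds the bias. Lemma 2 bounds the height of the kernel, and is a weighted version of Lemma 3(i) of FH. Lemma 3 bounds the stochastic error for all products of unimodal functions at once.

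**Lemma 1** *Let $h$ be integrable on $\mathbb R_+^d$ and satisfy the conditions of Assumption 2. Then $h$ is bounded, and*

$$\sup_{\mathbf x\in\mathbb R_+^d}\Big|\int h(\mathbf u)\mathbb K_{\mathbf x}(\mathbf u)\,d\mathbf u-h(\mathbf x)\Big|\le C\sum_{j=1}^db_j .$$

**Lemma 2** *If $0<b\le\eta\le x$, then $u\mapsto(1+u/\eta)^{1/2}K_{x,b}(u)$ is unimodal and bounded by $(b\eta)^{-1/2}$.*

**Lemma 3** *Let $(Z_i,\mathbf X_i)$ be independent copies of $(Z,\mathbf X)$, where $Z\ge0$ and $\mathbf X$ has a density on $\mathbb R_+^d$. Put $q(z)=z^2+3z^p$, and suppose that $A=E\{Z+q(Z)\}<\infty$. Fix $\lambda\in(0,1]$ and set*

$$\tau_\lambda=\frac{1+\delta\ln(1/\lambda)}\lambda,\qquad\varepsilon=\frac{(2d+2)\ln n}{n\lambda}+\frac{2dA}n .$$

*With probability at least $1-2n^{-2}$, every product $\psi(\mathbf u)=\prod_j\psi_j(u_j)$ of bounded unimodal functions satisfies*

$$\Big|\frac1n\sum_{i=1}^n\min(Z_i,\tau_\lambda)\psi(\mathbf X_i)-E\{Z\psi(\mathbf X)\}\Big|\le\lambda E\{q(Z)\psi(\mathbf X)\}+\varepsilon\sup\psi .$$

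#### A.1.1 Proof of Lemma 1

The Hessian of $h$ is bounded. Hence the affine function $\mathbf y\mapsto h(\mathbf x)+\nabla h(\mathbf x)^\top\mathbf y$ is within $C$ of $h(\mathbf x+\mathbf y)$ on $[0,1]^d$, and its $L^1$ norm on that cube is at most $\int|h|+C$. All norms on the space of affine functions are equivalent, so $h$ and $\nabla h$ are bounded.

Let $\phi$ be $h$ as a function of one coordinate, the others being fixed. Then $|\phi'|\le C$ and, by Assumption 2, $|\phi''(u)|\le C/u$. With $\bar x=x+b$, Taylor's formula gives, for $u\ge0$,

$$|\phi(u)-\phi(\bar x)-\phi'(\bar x)(u-\bar x)|\le(u-\bar x)^2\int_0^1\frac{C(1-t)}{(1-t)\bar x+tu}\,dt\le\frac{C(u-\bar x)^2}{\bar x}.$$

The density $K_{x,b}$ has mean $\bar x$ and variance $b\bar x$, so $|\int\phi K_{x,b}-\phi(\bar x)|\le Cb$. Also $|\phi(\bar x)-\phi(x)|\le Cb$. These bounds are uniform in the other coordinates, and smoothing one coordinate at a time proves the lemma. □

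#### A.1.2 Proof of Lemma 2

The function is log-concave, hence unimodal. Put $s=x/b\ge1$ and $y=u/b$. For $\theta\in\{0,1/2\}$, maximizing over $y$ and using $(1+\theta/s)^s\le e^\theta$ gives

$$y^{s+\theta}e^{-y}\le\{(s+\theta)/e\}^{s+\theta}\le(s+\theta)^\theta(s/e)^s .$$

By Stirling's formula, $y^\theta K_{x,b}(u)\le(s+\theta)^\theta/(b\sqrt{2\pi s})$. Therefore

$$\Big(1+\frac u\eta\Big)K_{x,b}^2(u)\le\frac1{2\pi bx}+\frac{s+1/2}{2\pi s\,b\eta}\le\frac1{b\eta}.\qquad\square$$

#### A.1.3 Proof of Lemma 3

Define three measures on $\mathbb R_+^d$ by

$$\mu_n(R)=\frac1n\sum_{i=1}^n\min(Z_i,\tau_\lambda)\mathbf 1_R(\mathbf X_i),\quad\mu(R)=E\{Z\mathbf 1_R(\mathbf X)\},\quad\nu(R)=E\{q(Z)\mathbf 1_R(\mathbf X)\}.$$

*Step 1: one box.* For $z\ge0$,

$$\exp\{\pm\lambda\min(z,\tau_\lambda)\}\le1\pm\lambda z+\lambda^2q(z). \tag{5}$$

Indeed, if $\lambda z\le1$, then $z\le\tau_\lambda$, and (5) follows from $e^y\le1+y+y^2$ for $|y|\le1$. If $\lambda z>1$, then the left side is at most $e^{\lambda\tau_\lambda}=e\lambda^{-\delta}\le3\lambda^2z^p$, while $1\pm\lambda z+\lambda^2z^2\ge0$.

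Apply (5) with $z=Z_i\mathbf 1_R(\mathbf X_i)$. Independence and $1+y\le e^y$ give

$$E\exp\{\pm n\lambda\mu_n(R)\}\le\exp\{\pm n\lambda\mu(R)+n\lambda^2\nu(R)\}.$$

By Markov's inequality, with probability at least $1-2n^{-2d-2}$,

$$|\mu_n(R)-\mu(R)|\le\lambda\nu(R)+\frac{(2d+2)\ln n}{n\lambda}. \tag{6}$$

*Step 2: all boxes.* The measure $\mu+\nu$ has total mass $A$, and its marginals have no atoms. Partition each axis into $n$ intervals of marginal mass $A/n$. Call a box a *grid box* if each of its sides is a union of these intervals. There are at most $n^{2d}$ nonempty grid boxes, so (6) holds for all grid boxes with probability at least $1-2n^{-2}$. We work on this event.

Rounding the sides of any box $R$ inward and outward gives grid boxes $R^-\subset R\subset R^+$, with $R^-$ possibly empty. On each axis their sides differ by at most two intervals, so $(\mu+\nu)(R^+\setminus R^-)\le2dA/n$. Since $\mu_n(R^-)\le\mu_n(R)\le\mu_n(R^+)$ and $\lambda\le1$, applying (6) to $R^\pm$ yields

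$$|\mu_n(R)-\mu(R)|\le\lambda\nu(R)+\varepsilon\quad\text{for every box }R. \tag{7}$$

*Step 3: mixtures of boxes.* The set $I=\prod_j[0,\sup\psi_j]$ has volume $\sup\psi$. For $\mathbf y\in I$, the set $R_{\mathbf y}=\prod_j\{\psi_j>y_j\}$ is a box, and

$$\psi(\mathbf u)=\int_I\mathbf 1_{R_{\mathbf y}}(\mathbf u)\,d\mathbf y .$$

Put $R=R_{\mathbf y}$ in (7) and integrate over $\mathbf y\in I$. □

#### A.1.4 Proof of Theorem 1

Let $n$ be so large that the inequalities in (2) hold and $a_n\le1$. Define

$$w_{\boldsymbol\eta}(\mathbf u)=\prod_{j=1}^d(1+u_j/\eta_j)^{1/2},\qquad M_n=\max_{i\le n}\frac{|Y_i|}{w_{\boldsymbol\eta}(\mathbf X_i)}.$$

The weight discounts responses observed where the kernel is low. By Assumption 3,

$$E\{|Y|^pw_{\boldsymbol\eta}^{-p}(\mathbf X)\}\le C_1\int w_{\boldsymbol\eta}^{-p}=C_1(2/\delta)^d\prod_{j=1}^d\eta_j. \tag{8}$$

Apply Lemma 3 twice, with $Z$ equal to the positive and the negative part of $Y/w_{\boldsymbol\eta}(\mathbf X)$, and with $\psi=w_{\boldsymbol\eta}\mathbb K_{\mathbf x}$ for $\mathbf x\in\mathbb S_n$. By Lemma 2, these $\psi$ are products of unimodal functions and $\sup\psi\le1/v_n$. Because $w_{\boldsymbol\eta}\ge1$, we have $A\le C$, so $\varepsilon\sup\psi\le Ca_n^2/\lambda$. For the same reason,

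$$E\{q(Z)\psi(\mathbf X)\}\le E\{(1+4|Y|^p)\mathbb K_{\mathbf x}(\mathbf X)\}\le\sup f+4C_1.$$

Lemma 1 applies to $f$ and to $g$, since $\int|g|\le E|Y|$. It shows that $\sup f<\infty$ and that $E\hat g(\mathbf x)=\int g\,\mathbb K_{\mathbf x}$ is within $C\sum_jb_j$ of $g(\mathbf x)$. If $M_n\le\tau_\lambda$, then the truncation in Lemma 3 changes no observation. Hence, for each $\lambda\in(0,1]$,

$$\Pr\Big\{D_n>C\Big(\sum_{j=1}^db_j+\lambda+\frac{a_n^2}\lambda\Big),\ M_n\le\tau_\lambda\Big\}\le4n^{-2}. \tag{9}$$

Given $t\ge\max(r_n,J_n)$, choose $\lambda=a_n^2/t\le a_n$. By (1) and (2), for all $n$ beyond a threshold that does not depend on $t$,

$$\frac1\lambda=\frac{nv_nt}{\ln n}\ge\frac{(n\bar\eta_n)^{1/p}}{\ln n}\ge n^{1/(3p)}.$$

Thus $\tau_\lambda\ge c_0nv_nt$ with $c_0=\delta/(3p)$, and (9) gives

$$\Pr(D_n>Ct,\ M_n\le c_0nv_nt)\le4n^{-2}. \tag{10}$$

By the union bound, Markov's inequality and (8),

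$$\Pr(M_n>c_0nv_nt)\le \frac{Cn\bar\eta_n}{(nv_nt)^p}=C(J_n/t)^p .$$

Consequently $\Pr(D_n>Ct)\le4n^{-2}+C(J_n/t)^p$. Taking $t$ to be a large multiple of $r_n+J_n$ proves the theorem. □

### A.2 Proof of Theorem 2

By (S), $J_n/t_n$ is bounded, so after multiplying $t_n$ by a constant we may assume $t_n\ge J_n$. In view of (10) and the Borel–Cantelli lemma, it suffices to show that $M_n/(nv_nt_n)\to0$ almost surely.

Write $|\mathbf k|=\sum_jk_j$ and $2^{-\mathbf k}=(2^{-k_1},\dots,2^{-k_d})$, and put

$$U_i=\sum_{\mathbf k}\omega_{\mathbf k}2^{|\mathbf k|}\,|Y_i|^p\,w_{2^{-\mathbf k}}^{-p}(\mathbf X_i).$$

These variables are i.i.d., and they are integrable by (8) and (S). Hence $U_n/n\to0$, and therefore $\max_{i\le n}U_i/n\to0$, almost surely. If $\boldsymbol\eta(n)\in Q_{\mathbf k}$, then $w_{\boldsymbol\eta(n)}\ge w_{2^{-\mathbf k}}$ and $\bar\eta_n\ge2^{-|\mathbf k|-d}$. It follows that

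$$\Big(\frac{M_n}{nv_nt_n}\Big)^p=\Big(\frac{J_n}{t_n}\Big)^p\frac{M_n^p}{n\bar\eta_n}\le\frac{2^d}n\max_{i\le n}U_i\to0\quad\text{almost surely}.$$

For the last assertion, discard finitely many $n$ so that the inequalities in (2) hold. This does not affect (S). Then $\boldsymbol\eta(n)\in Q_{\mathbf k}$ implies that all $k_j\ge0$ and $2^{-|\mathbf k|}\ge n^{-1/2}$, so $1+|\mathbf k|\le C\ln n$. The stated choice of $t_n$ therefore gives $\omega_{\mathbf k}\le C(1+|\mathbf k|)^{-d-1}$, which is summable over $\mathbf k\in\{0,1,\dots\}^d$. □

### A.3 Proof of Theorem 3

*Step 1: choice of scales.* Discard finitely many $n$ so that $b_j\le\eta_j\le1/4$ and $n\bar\eta_n\ge e^d$. List the cells $Q_{\mathbf k}$ visited by $\boldsymbol\eta(n)$ as $Q^1,Q^2,\dots$. Since $\boldsymbol\eta(n)\to\mathbf 0$, each is visited finitely often. Let $n_l$ maximize $J_n/r_n$ among the visits to $Q^l$, and put $\omega_l=(J_{n_l}/r_{n_l})^p$. The $n_l$ are distinct, so $n_l\to\infty$.

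We choose $\sigma_l\in(0,1]$ such that

$$\sum_l\sigma_l=\infty,\qquad\omega_l/\sigma_l\to\infty .$$

In case (i), pass to a subsequence along which $\omega_l\to\infty$, and take $\sigma_l=1$. In case (ii), the numbers $\omega_l'=\min(\omega_l,1)$ have a divergent sum, and we take $\sigma_l=\omega_l'/(\omega_1'+\dots+\omega_l')$. Every tail of $\sum_l\sigma_l$ is then at least one, so this series diverges (the Abel–Dini argument).

*Step 2: the distribution.* Let $f(\mathbf u)=\exp(-\sum_ju_j)$. The dilated cells $B_l=2Q^l$ are disjoint. For $n=n_l$, the cell $B_l$ has volume at least $\bar\eta_n$ and lies in $\prod_j[\eta_j,4\eta_j]\subset\mathbb S_n\cap[0,1]^d$. Thus

$$\pi_l:=\Pr(\mathbf X\in B_l)\ge e^{-d}\bar\eta_{n_l},\qquad y_l:=(n_l\pi_l/\sigma_l)^{1/p}\ge1 .$$

Given $\mathbf X=\mathbf u\in B_l$, let $|Y|=y_l$ with probability $y_l^{-p}$, and let $Y=0$ otherwise. Put $Y=0$ outside $\bigcup_lB_l$, and give $Y$ an independent fair sign. Then $g=0$ and $E(|Y|^p\mid\mathbf X)\le1$, so Assumptions 1–3 hold.

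*Step 3: one large summand.* Say that observation $i$ has *type $l$* if $\mathbf X_i\in B_l$ and $Y_i\ne0$. This has probability $\sigma_l/n_l$. Let $F_l$ be the event that some $i\le n_l$ has type $l$. On $F_l$, take the first such $i$ and evaluate $\hat g$, with $n=n_l$, at $\mathbf x=\mathbf X_i$. By (4), the $i$th summand has absolute value at least

$$\frac{6^{-d}y_l}{n_lv_{n_l}}\ge T_l\,r_{n_l},\qquad T_l:=6^{-d}e^{-d/p}(\omega_l/\sigma_l)^{1/p}\to\infty .$$

Whatever the other summands are, at least one of the two signs of $Y_i$ makes the whole sum at least this large in absolute value. Let $G_l=\{D_{n_l}\ge T_lr_{n_l}\}$, and let $\mathcal F$ be the $\sigma$-field generated by all the pairs $(|Y_i|,\mathbf X_i)$. We have shown that

$$\Pr(G_l\mid\mathcal F)\ge\tfrac12\mathbf 1_{F_l}. \tag{11}$$

In case (i), $\Pr(F_l)\ge1-e^{-1}$. Hence $\Pr(G_l)\ge(1-e^{-1})/2$ for every $l$, and $D_n\ne O_p(r_n)$.

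In case (ii), the types are mutually exclusive, so for every $L$,

$$\Pr\Big(\bigcap_{l\ge L}F_l^c\Big)=\prod_{i\ge1}\Big(1-\sum_{l\ge L:\,n_l\ge i}\frac{\sigma_l}{n_l}\Big)\le\exp\Big(-\sum_{l\ge L}\sigma_l\Big)=0 .$$

By (11), $\Pr(\bigcup_{l\ge L}G_l)\ge1/2$ for every $L$. Letting $L\to\infty$ shows that infinitely many $G_l$ occur with probability at least $1/2$. □

### A.4 Proof of Theorem 4

Take $\lambda=a_n$ in (9). Then $\tau_\lambda\ge1/a_n\to\infty$, while $M_n$ is bounded by a constant. The Borel–Cantelli lemma gives $D_n=O(r_n)$ almost surely. For $Y\equiv1$ we have $g=f$, and Assumption 3 holds because $f$ is bounded by Lemma 1. □
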